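# On the Migration Cost of Localized Work Stealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In localized work stealing, each of $P$ processors owns part of a computation, and the aim is to balance the load while running as much work as possible on its owner. We give a scheduler, *leased work stealing*, that provably does both. We assume synchronous processors that own mutually independent DAGs of unit-time instructions, fixed in advance but unknown to the scheduler. For every fixed $\epsilon>0$, the expected running time is $T_1/P+O(T_\infty)$, and the expected amount of work run away from its owner is at most $(2+\epsilon)\Delta+O(PT_\infty)$, where $\Delta$ is the least amount that must move to balance the load. At this running time the factor 2 is optimal as $P\to\infty$. The original localized algorithm and its hashing and mugging variants all have factor $\Omega(\lg P)$.

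When migration is charged by distance, our scheduler is within a factor $O(1)$ of the optimal transport cost on hierarchical (ultrametric) machines, and within $O(\lg P)$ on arbitrary metrics. These bounds also have additive terms proportional to the span, and the time overhead grows by a factor polylogarithmic in the ratio of the largest to the smallest distance. On arbitrary metrics, no constant factor is possible.

## 1 Introduction

Randomized work stealing runs a computation with work $T_1$ and span $T_\infty$ on $P$ processors in expected time $T_1/P+O(T_\infty)$ [3, 4]. It does not control where each instruction runs. This matters when the data of an instruction already resides with a particular processor, as in a parallel loop that sweeps repeatedly over one array. A static partition keeps the work next to its data but cannot correct an uneven load.

Many schedulers try to combine the two advantages. Examples include affinity scheduling [10], locality-guided work stealing [1], and hierarchical work stealing [12]. Suksompong, Leiserson, and Schardl [14] analyzed *localized work stealing*, in which every processor owns a tree of tasks and steals its own work back before it takes that of others. They bounded the expected running time by $T_1/P+O(T_\infty P)$, and by $T_1/P+O(T_\infty\lg P)$ under the assumption that the processors that have finished are spread evenly over the remaining owners. Their mugging variant attains $T_1/P+O(T_\infty)$, and they asked what can be done for DAGs. Deters et al. [6] and Handleman et al. [9] later gave locality-aware schedulers with running-time guarantees. For these schedulers, the evidence that work stays where it belongs is intuitive or experimental. Known bounds on cache misses [1] and communication volume [13] are stated in terms of the number of steals or the total amount of data. To our knowledge, no work-stealing scheduler has been shown to move nearly as little work as the given input requires.

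In this paper, we give such a scheduler. Each processor owns a DAG of unit-time instructions, there are no dependencies between owners, and the machine is synchronous. Let $\Delta$ be the total amount by which the owners' loads exceed the average. All of the following bounds hold in expectation.

- For fixed $\epsilon>0$, *leased work stealing* runs in time $T_1/P+O(T_\infty)$ and executes at most $(2+\epsilon)\Delta+O(PT_\infty)$ instructions away from their owners (Theorem 3). Without advance knowledge of the computation, no scheduler with this running time has a factor below $2-O(\lg P/P)$ (Theorem 7). The three algorithms of [14] have factor $\Omega(\lg P)$ (Theorem 6).
- Suppose that an instruction costs the distance from its owner to the processor that runs it, with distances in $[1,R]$, and let $h=1+\lfloor\log_8R\rfloor$. The algorithm runs in time $T_1/P+O(h^4T_\infty)$. Up to an additive $O(Rh^4PT_\infty)$, its cost is $O(1)$ times the optimum on ultrametrics and $O(\lg P)$ times the optimum on all metrics (Theorem 5). Some metrics force a factor $\Omega((\lg P/\lg\lg P)^{1/3})$ (Theorem 8).

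The difficulty is that a thief cannot tell whether its victim is overloaded. If it does half the work of an owner that needed no help, that owner runs out early and robs another, and the mistake propagates. In our algorithm, a thief works for a victim only for the length of a *lease* and then leaves the remaining work behind. A lease is a small fraction of the average help given so far. Help is therefore spread evenly, in the spirit of round robin in nonclairvoyant scheduling [11], while leases grow geometrically and remain few.

Section 2 defines the model and the algorithm. Section 3 bounds the running time with a potential function, and Section 4 bounds the migration cost with martingales. Section 5 proves lower bounds for other strategies, and Section 6 lists open problems.

## 2 Leased Work-Stealing Algorithm

There are $P\ge2$ processors. Processor $i$ *owns* a DAG with $W_i\geq1$ unit-time nodes, one source, one sink, and out-degree at most 2. There are no edges between different DAGs. Let $T_1=\sum_iW_i$ and $\bar W=T_1/P$. As in [14], the span includes a tree joining the processors: $T_\infty$ is $\lceil\lg P\rceil$ plus the largest number of nodes on a path. Thus $P\le T_1\le2^{T_\infty}$. For a set $C$ of processors we write $W(C)=\sum_{i\in C}W_i$, and likewise for other indexed quantities.

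The DAGs are fixed in advance. On executing a node, the scheduler learns only which nodes have become ready and whether the node was a sink. A serial task of [14] is a path in our model. It may be interrupted between nodes, as in the preemptive form of mugging in [14].

Time proceeds in synchronous steps. In one step, a processor executes a node or performs one constant-size scheduling operation, whatever the distance involved. It notices a flag in its own memory at no cost. If several processors request the same deque in a step, an arbitrary one is served and the others fail. We write $T$ for the running time and $Z=PT-T_1$ for the *overhead*, the number of processor steps that execute no node.

Let $d$ be a metric on the processors with nonzero distances in $[1,R]$. Executing a node of owner $i$ on processor $p$ has *migration cost* $d(i,p)$. Our benchmark is the optimal transport cost
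$$\mathrm{OPT}=\min\Big\{\sum_{i,p}x_{ip}\,d(i,p)\;:\;x\ge0,\ \sum_px_{ip}=W_i,\ \sum_ix_{ip}=\bar W\Big\}.$$
Every schedule, even one that knows the DAGs, costs at least $\mathrm{OPT}-RZ$, because reassigning at most $Z$ units of work balances it exactly. In the *uniform metric* all nonzero distances are 1. There the cost is the number $M$ of nodes executed away from their owners, and $\mathrm{OPT}$ equals
$$\Delta=\sum_i(W_i-\bar W)_+=\sum_i(\bar W-W_i)_+.$$

The algorithm takes a *hierarchy* of successively coarser partitions $\Pi_0,\dots,\Pi_h$ of the processors, from singletons to the whole machine. The parts of $\Pi_\ell$ are the *clusters of level $\ell$*, and they form a tree. Clusters of different levels count as different even when they have the same members. For the uniform metric, $h=1$. The algorithm also takes constants $\gamma\in(0,1)$ and $\zeta\in(0,1/4]$, on which our $O$-notation may depend. We set
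$$K=\lceil1/(\gamma\zeta)\rceil,\qquad\eta=\zeta/(3Kh).$$

**Teams.** Some clusters are *merged*, initially just those of level 0. The maximal merged clusters are the *teams*. Every processor has a *rank*, initially 0. A newly formed team is *active*, and so are all its members. When a team of level $\ell$ *retires*, its members cease to be active and take rank $\ell+1$. They are then *free agents* of the parent cluster until that cluster is merged. Ranks never decrease.

Time is divided into *epochs* of $L=\Theta(h^2\lg P)$ steps. At the end of each epoch, two rules are applied in order.

- **(R1)** An active team of level less than $h$ retires if the DAGs of all its members were complete when the epoch began.
- **(R2)** If $V$ is a cluster of level at least $\ell$, and at least $(1-\gamma)|V|$ of its members have rank at least $\ell$, then all clusters of level at most $\ell$ inside $V$ are merged.

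When $h=1$, these rules say that owners become free agents as they finish, and that the whole machine becomes one team once a fraction $1-\gamma$ of them have done so.

**Slots.** Each processor *hosts* one home slot and $K$ guest slots of each level $1,\dots,h$. Every slot has a deque of ready nodes. Initially each source is in its owner's home slot. An active processor occupies its home slot.

The occupant of a slot with a nonempty deque pops the bottom node, executes it, and pushes the nodes that it enables. If the deque is empty, the occupant makes a *steal attempt*. It picks a uniformly random slot of the host's team and moves that slot's top node, if any, to its own deque. The steals of a step take place simultaneously, after the executions. A processor that will not be working at its slot in the next step idles instead of stealing, so a stolen node is always executed in the next step.

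A departing occupant leaves the deque in place for thieves and later occupants. Deques also outlive their workers in adaptive work stealing [2]. Note that the ready nodes in the slots of a team are exactly those that its members own.

**Leases.** Let $V$ be an unmerged cluster of level $m$. Let $Y_V$ be the number of its free agents, summed over the steps so far. Let $\hat Y_V$ be the same sum with every nonzero term rounded down to a power of 2, so that $Y_V/2\le\hat Y_V\le Y_V$.

A free agent of $V$ that holds no lease *probes* a uniformly random level-$m$ guest slot of $V$, requesting the length
$$q=1+\lfloor\eta\hat Y_V/|V|\rfloor.$$
The probe succeeds if the host is active, the slot is vacant, and the request is served. The agent then occupies the slot for the next $q$ steps. The lease is cut short if the host's team retires or $V$ is merged.

The following lemma shows that no central scheduler is needed.

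**Lemma 1.** *Rules (R1) and (R2) and the values $\hat Y_V$ can be maintained with $O(h^3P\lg P)$ bookkeeping steps in total. Every processor has at least one step's notice of each change or bookkeeping step that concerns it.*

*Proof.* Join the children of each cluster by a balanced binary tree. The resulting tree has depth $O(h\lg P)$ and has $O(h|V|)$ vertices below a cluster $V$. Each vertex is kept by the lowest-numbered processor below it, so vertices of equal depth have different keepers. A vertex stores the number of incomplete DAGs below it. A vertex at or above a team also stores the number of processors of each rank below it.

In the first half of an epoch, updates move up the tree, one depth every $O(h)$ steps. They start from the DAGs completed during the previous epoch and from the teams formed at its end. The vertex of a team evaluates (R1). The clusters above it evaluate (R2) and recount their free agents.

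In the second half, retirements, merges, and changes in the rounded counts are broadcast to the members concerned, to take effect when the epoch ends. Between broadcasts, $\hat Y_V$ is a known linear function of time. A keeper spends steps only when it has something to handle, and it waits one step before starting.

There are at most $P+hP$ upward trips, each costing $O(L)$ steps. A cluster $V$ starts $O(h+\lg P)$ broadcasts, each costing $O(h|V|)$ steps. Summing gives the bound. ∎

## 3 Potential-Function Argument

In this section, we show that the expected running time is $T_1/P+O(h^2T_\infty+h^4\lg P)$. We first check that a probe is likely to find an active host.

**Lemma 2.** *In every step, an unmerged cluster $V$ has more than $\gamma|V|$ active members.*

*Proof.* Let $V$ have level $m$. Let $\ell\le m$ be the largest number such that at least $(1-\gamma)|V|$ members have rank at least $\ell$. By (R2), we have $\ell<m$, and every team in $V$ has level at least $\ell$. Every inactive member therefore has rank at least $\ell+1$. By the choice of $\ell$, there are fewer than $(1-\gamma)|V|$ such members. ∎

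We count steal attempts by adapting the potential function of Arora, Blumofe, and Plaxton [3].

**Theorem 1.** *The expected number of steal attempts is $O(h^2P(T_\infty+L))$.*

*Proof.* Give each source depth 0, and give every other node depth one more than the node that enabled it. A ready node of depth $k$ has weight $3^{T_\infty-k}\ge1$. Executing a node replaces its weight by at most two thirds of it.

By induction over the operations, the depths in a deque increase strictly from top to bottom, except that the bottom two may be equal. Hence the top node carries at least half the weight of its deque.

Fix a cluster $C$ that becomes a team, and let $n=(Kh+1)|C|$ be its number of slots. Let $\Phi$ be the total weight in these slots, and set $\Phi=0$ once $C$ is absorbed into a larger team. Then $\Phi$ never increases, and initially $\Phi\le|C|3^{T_\infty}\le6^{T_\infty}$.

Divide the life of the team into *rounds*, each ending one step after the step of its $n$th steal attempt. A round contains at most $3n$ attempts. Draw the targets of the first $n$ attempts in advance. Each slot is among them with probability at least $1-1/e$. In that case, the node that was on top of the slot when the round began has been executed by the end of the round, unless $\Phi$ has been set to 0. In expectation, a round therefore removes at least a fraction $(1-1/e)/6>0.1$ of $\Phi$.

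It follows that $\Phi>0$ after $r$ rounds with probability at most $0.9^r6^{T_\infty}$. So the expected number of rounds that begin with $\Phi>0$ is $O(T_\infty)$. Within $2L$ steps after $\Phi$ reaches 0, the team retires or is absorbed, or the run ends. Thus $C$ accounts for $O(n(T_\infty+L))$ attempts in expectation. The sum of $n$ over all clusters is $O(h^2P)$. ∎

To bound the running time, it remains to count leases and probes.

**Theorem 2.** *The expected overhead is $O(P(h^2T_\infty+h^4\lg P))$. In particular, the expected running time is $T_1/P+O(h^4T_\infty)$.*

*Proof.* Let $S$ and $B$ be the numbers of steal attempts and bookkeeping steps. Fix a cluster $V$, and call one of its leases *full* if it lasts for its whole length. A host retires at most $h$ times, each time cutting short at most $K$ leases of $V$. At most $|V|$ further leases are outstanding when $V$ is merged or the run ends. So all but $(Kh+1)|V|$ leases are full.

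Consider the full leases with length in $[2^a,2^{a+1})$. When the last of them is granted, $Y_V<2^{a+2}|V|/\eta$. By then all but $|V|$ of them have expired, and each expired one has contributed at least $2^a$ to $Y_V$. There are therefore at most $(1+4/\eta)|V|=O(h|V|)$ of them.

An idle step precedes a bookkeeping step, the end of a lease, or a retirement. So no full lease is longer than $T_1+S+2B+1$. By Jensen's inequality, Lemma 1, and Theorem 1, the expected number of values of $a$ that occur is $O(T_\infty+\lg h)$. Summing over clusters, the expected number of leases is $O(h^2P(T_\infty+L))$.

The other free agents of $V$ occupy or probe fewer than $|V|$ of the $K|V|$ slots from which a probe chooses. By Lemma 2, each probe succeeds with conditional probability at least $\gamma-1/K\ge\gamma/2$. The expected number of probes is thus at most $2/\gamma$ times that of leases.

Every overhead step is a steal attempt, a probe, a bookkeeping step, or an idle step, and we have now bounded all four. ∎

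## 4 Martingale Analysis

In this section, we bound the migration cost. We first prove that leases distribute the free agents evenly. This is a cumulative counterpart of the even distribution that is assumed in [14].

Fix a cluster $V$ of positive level and size $s$. Let $\theta_V$ be the last step of the run in which $V$ is unmerged. Let $\theta=\min(\theta_V,t_0)$ for a fixed $t_0\in\{1,2,\dots,\infty\}$. The following quantities refer to the free agents of $V$ during steps $1,\dots,\theta$.

- $Y$ is the total number of steps that they spend as free agents of $V$.
- $Q$ is the total length requested by their probes.
- $H_j$, the *help* given to $j\in V$, is the number of steps that they spend holding leases hosted by $j$.
- $g_j$, the *fair share* of $j$, is $1/s$ times the total length requested by the probes made while $j$ is active.

Let $g=\sum_jg_j$ and $D=\sum_j|H_j-g_j|$. By Lemma 2 and the definitions,
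$$\gamma Q\le g\le Q,\qquad H(V)\le Y,\qquad g\le Y+D.\tag{1}$$

**Lemma 3.** $\mathbb E D\le6\zeta\,\mathbb EY+6Khs$.

*Proof.* We use a standard inequality of Burkholder–Gundy type [5]. Let $(\xi_n)$ be a martingale with $\xi_0=0$ whose increments have conditional variances $v_n$, and let $\Sigma_n=v_1+\dots+v_n$. Then
$$\mathbb E|\xi_n|\le2\,\mathbb E\sqrt{\Sigma_n}.\tag{2}$$
Indeed, by Jensen's inequality and concavity, the conditional expected increase of $\sqrt{\xi_n^2+\Sigma_n}$ at step $n$ is at most
$$\sqrt{\Sigma_{n-1}+2v_n}-\sqrt{\Sigma_{n-1}}\le2\big(\sqrt{\Sigma_n}-\sqrt{\Sigma_{n-1}}\big).$$
Fatou's lemma extends (2) to a martingale that stops after an almost surely finite number of steps.

Every requested length is at most $\bar q=1+\eta Y/s$. Let $A_j$ be the total length requested by the probes that choose a slot of $j$ while $j$ is active. Reveal the probes one at a time. The length of a probe and the set of active hosts are determined before its slot is drawn. Hence $A_j-g_j$ is the final value of a martingale whose conditional variances sum to at most $\bar qg_j$. By (2) and the Cauchy–Schwarz inequality,
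$$\mathbb E\sum_j|A_j-g_j|\le2\,\mathbb E\sqrt{s\bar qg}\le\zeta\,\mathbb Eg+\mathbb E[s\bar q]/\zeta.$$

We have $H_j\le A_j$, and the difference has two sources.

- A probe may choose a slot that another agent occupies or probes. This has conditional probability at most $1/K$, so the expected length lost is at most $\mathbb EQ/K\le\zeta\,\mathbb Eg$.
- At most $(Kh+1)s$ leases are cut short or are outstanding after step $\theta$. Each loses at most $\bar q$.

Since $1/\zeta+Kh+1\le3Kh$, we obtain
$$\mathbb ED\le2\zeta\,\mathbb Eg+3Kh\,\mathbb E[s\bar q]=2\zeta\,\mathbb Eg+\zeta\,\mathbb EY+3Khs.$$
These expectations are finite, because $Y\le sT$ and, as probes succeed with probability at least $\gamma/2$, we have $\mathbb EQ\le(2/\gamma)\mathbb E[Y+(Kh+1)s\bar q]$. Substituting $g\le Y+D$ and using $\zeta\le1/4$ completes the proof. ∎

We can now prove our main result. The help given to owners that are still active is limited by the imbalance, and Lemma 3 shows that the other owners received little more on average.

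**Theorem 3.** *Fix $\epsilon\in(0,1]$, and let $h=1$, $\gamma=\epsilon/4$, and $\zeta=\gamma^2/12$. On every computation in the model of Section 2, leased work stealing satisfies*
$$\mathbb ET\le T_1/P+O(T_\infty),\qquad\mathbb EM\le(2+\epsilon)\Delta+O(PT_\infty).$$
*The hidden constants depend only on $\epsilon$.*

*Proof.* The first bound is Theorem 2. For the second, let $V$ be the whole machine and let $t_0=\lfloor\bar W-\Delta/P\rfloor$. Since $\bar W-\Delta/P$ is the average of the numbers $\min(W_i,\bar W)$, we have $1\le t_0\le T$. Through step $\theta$, only free agents execute nodes that they do not own. Hence
$$M\le Y+P(T-\theta)=Y+P(\bar W-\theta)+Z.\tag{3}$$
We bound the first two terms on the right, using that every set $F$ of processors has $W(F)\ge|F|\bar W-\Delta$.

Let $F$ be the set of free agents in step $\theta$, and let $U$ be its complement. The DAGs of $F$ are complete and were executed entirely by members of $F$, in slots hosted by $F$. Therefore $W(F)+H(U)\le|F|\theta$, which gives
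$$H(U)\le\Delta-|F|(\bar W-\theta)\le\Delta-|F|\Delta/P=|U|\Delta/P.$$
Every $j\in U$ has been active throughout, so $g_j=Q/P$. Thus $|U|Q/P\le H(U)+D$. As $|U|>\gamma P$, it follows that $Q\le\Delta+D/\gamma$. A step that a free agent spends without a lease is overhead, so
$$Y\le H(V)+Z\le Q+D+Z\le\Delta+2D/\gamma+Z.$$
Lemma 3 and Theorem 2 now yield
$$(1-\gamma)\,\mathbb EY\le\Delta+O(PT_\infty).$$

If $\theta=t_0$, then $P(\bar W-\theta)\le\Delta+P$. Otherwise the machine is merged after step $\theta$. The set $F'$ of processors retired by then has at least $(1-\gamma)P$ members, and they executed all the nodes that $F'$ owns. Hence $|F'|\theta\ge|F'|\bar W-\Delta$, and so $P(\bar W-\theta)\le\Delta/(1-\gamma)$.

By (3), $\mathbb EM\le2\Delta/(1-\gamma)+O(PT_\infty)$. Finally, $2/(1-\gamma)\le2+\epsilon$. ∎

*Remark.* If a program is a sequence of parallel loops separated by barriers, Theorem 3 applies to each loop and the bounds add. The loads may change arbitrarily from one loop to the next.

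We turn to general hierarchies. For $0\le\ell<h$, let $M_\ell$ be the number of nodes executed outside the level-$\ell$ cluster of their owner, and let
$$\Delta_\ell=\sum_{C\in\Pi_\ell}\big(|C|\bar W-W(C)\big)_+.$$
Every exactly balanced assignment sends at least $\Delta_\ell$ work between clusters of level $\ell$.

**Theorem 4.** *Let $\gamma=3/4$ and $\zeta=1/48$. For every hierarchy and every $\ell<h$,*
$$\mathbb EM_\ell\le12\sum_{j=\ell}^{h-1}4^{j-\ell}\big(\Delta_j+O(h^4PT_\infty)\big).$$

*Proof.* If a cluster $C$ retires during the run, let $t_C$ be the step after which it does so. For a cluster $V$, let $N_V=\sum_C|C|(T-t_C)$, summed over the children of $V$ that retire. Let $N_m=\sum_{V\in\Pi_m}N_V$. The free agents of level-$m$ clusters spend at most $N_m$ steps in that role. We bound $M_\ell$ in terms of the $N_m$, and then derive a recurrence for the $N_m$.

Let $J_t$ be the set of processors of rank greater than $\ell$ in step $t$. A processor that contributes to $M_\ell$ in this step either is in $J_t$ or belongs to a team of level greater than $\ell$. In both cases it lies in a cluster with at least a quarter of its members in $J_t$. In the first case this is its singleton, and in the second it is the cluster that triggered (R2). The maximal clusters with this property are disjoint, so, as in the dyadic maximal inequality, they contain at most $4|J_t|$ processors. Summing over $t$ gives
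$$M_\ell\le4\sum_t|J_t|\le4\sum_{m>\ell}N_m.\tag{4}$$

Now fix $V\in\Pi_m$ and take $t_0=\infty$. For a child $C$ of $V$, let $X(C)$ be the number of steps that free agents of clusters above $V$ spend in slots of $C$. If $C$ retires, then $V$ was unmerged through step $t_C$, so all nodes of $C$ were executed in slots of $C$. The occupants were members of $C$, free agents of $V$, or free agents of higher clusters. Thus $W(C)\le|C|t_C+H(C)+X(C)$, and so
$$|C|(T-t_C)\le\big(|C|T-W(C)\big)_++X(C)+H(C).\tag{5}$$
Let $B_V$ be the sum of the first two terms on the right over all children of $V$.

Let $F$ be the set of free agents of $V$ in step $\theta$. By Lemma 2, $|F|<s/4$. By (1), $g(F)\le Q/4\le g/3$, and hence $H(F)\le Y/3+4D/3$. Summing (5) over the children contained in $F$, we get
$$Y\le B_V+Y/3+4D/3.$$
By Lemma 3, this implies $\mathbb EY\le2\,\mathbb EB_V+16Khs$. Summing (5) over all children that retire gives $N_V\le B_V+Y$. Therefore
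$$\mathbb EN_V\le3\,\mathbb EB_V+16Khs.$$

Since $P(T-\bar W)=Z$, we also have
$$\sum_{V\in\Pi_m}B_V\le\Delta_{m-1}+Z+\sum_{m'>m}N_{m'}.$$
The numbers $a_m=\sum_{m'\ge m}\mathbb EN_{m'}$ thus satisfy $a_{h+1}=0$ and
$$a_m\le4a_{m+1}+3\big(\Delta_{m-1}+\mathbb EZ+6KhP\big).$$
Unrolling this recurrence and applying (4) and Theorem 2 proves the claim. ∎

The factor 4 per level is harmless when distances shrink by a factor 8 per level. Recall that $d$ is an *ultrametric* if $d(x,z)\le\max\{d(x,y),d(y,z)\}$ for all $x,y,z$. Nested sockets, boards, and racks give such a metric.

**Theorem 5.** *Let $d$ have nonzero distances in $[1,R]$, and let $h=1+\lfloor\log_8R\rfloor$. With a hierarchy chosen from $d$ alone, leased work stealing has expected running time $T_1/P+O(h^4T_\infty)$ and expected migration cost at most*
$$c\cdot\mathrm{OPT}+O(Rh^4PT_\infty).$$
*Here $c=220$ if $d$ is an ultrametric. In general, $c=O(\lg P)$ with a randomly chosen hierarchy.*

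*Proof.* Suppose that $d$ is an ultrametric. Let $\Pi_\ell$ consist of the classes of the equivalence relation $d(i,p)<8^\ell$. Let $d'(i,p)$ be the sum of $8^\ell$ over the levels $\ell$ that separate $i$ from $p$. Then $d/8\le d'\le8d/7$. It follows that the migration cost is at most $8\sum_\ell8^\ell M_\ell$, and that $\sum_j8^j\Delta_j\le\frac87\mathrm{OPT}$. Since $\sum_{\ell\le j}8^\ell4^{j-\ell}\le2\cdot8^j$, Theorem 4 bounds the expected cost by
$$192\sum_{j<h}8^j\big(\Delta_j+O(h^4PT_\infty)\big)\le220\,\mathrm{OPT}+O(Rh^4PT_\infty).$$

For any metric $d$ on $P$ points, Fakcharoenphol, Rao, and Talwar [7] construct a random ultrametric $d^*\ge d$ with $\mathbb E\,d^*(i,p)=O(\lg P)\,d(i,p)$ for all $i,p$. Replacing $d^*$ by $\min(d^*,R)$ preserves these properties. Run the algorithm for $d^*$. Its cost under $d$ is at most its cost under $d^*$, and the optimal plan for $d$ has expected cost $O(\lg P)\,\mathrm{OPT}$ under $d^*$. ∎

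## 5 Other Strategies

In this section, we ask whether other schedulers could do as well or better. Call a randomized scheduler *$c$-competitive* on a metric if there is a number $a$ such that, on every computation,
$$\mathbb EZ\le aT_\infty\qquad\text{and}\qquad\mathbb E[\text{migration cost}]\le c\cdot\mathrm{OPT}+aT_\infty.$$
The number $a$ may depend arbitrarily on the metric, including on $P$. In each proof below, we fix the metric and let a size parameter $b$ tend to infinity with $T_\infty=O(\lg b)$. The terms $aT_\infty$ are then $o(b)$.

### Steal-backs, hashing, and mugging

In localized work stealing [14], each processor has one deque. When the deque is empty, the processor *steals back* from a processor that holds some of its work. If there is none, it makes a *general steal* from a uniformly random victim. Both kinds of steal take the top node. With *hashing*, a general steal picks a random unfinished owner and then a random processor working for that owner. With *mugging*, a steal-back takes the whole deque.

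**Theorem 6.** *If localized work stealing, with or without hashing or mugging, is $c$-competitive on the uniform metric, then $c\ge(1/6-o(1))\lg P$.*

*Proof.* Let $F_0$ be a single node. Let $F_n$ consist of a fork node, two parallel copies of $F_{n-1}$, and a join node, and let $b=3\cdot2^n-2$ be its size. Processor 1 owns $F_0$, processor $P$ owns $F_{n+1}$, and the remaining *light* processors own $F_n$. Then $\Delta\le b+2$.

An undisturbed light processor works in *stages*. In stage $j=0,1,\dots$, it executes a fork, leaves one copy of $F_{n-j-1}$ on top of its deque, and executes the other copy. Stage $j$ begins at time $(1-2^{-j})b+O(j)$. We follow the first $J=\lfloor\frac13\lg P\rfloor$ stages.

Call processor 1 and all victims of general steals *touched*. Call the run *good* as long as every general steal chooses an untouched light processor. In a good run, a general steal in stage $j$ takes a copy of $F_{n-j-1}$, and both thief and victim remain busy until the stage ends. The touched set therefore at most doubles in each stage. Hence there are fewer than $2^J$ general steals, each of which spoils the run with probability $O(2^J/P)$. So the run stays good with probability $1-O(P^{-1/3})$.

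Consider a good run. Successive steal-backs from one thief take nodes of nondecreasing depth, with at most two steal-backs per depth. Each general steal thus causes $O(n)$ steal-backs, and the overhead in these stages is $o(b)$.

Let $S$ be the touched set at the start of stage $j$, so that $|S|\le2^j$. So far, its members have worked only on their own DAGs, and nobody else has. The unexecuted work that they own is therefore
$$(|S|-1)b-|S|(1-2^{-j})b+o(b)=(|S|2^{-j}-1)b+o(b).$$
This quantity is nonnegative. So for large $b$ we have $|S|=2^j$, and the quantity is $o(b)$. During stage $j$, the members of $S$ then execute $2^j\cdot2^{-j-1}b-o(b)$ nodes that they do not own. Summing over the stages gives $M\ge Jb/2-o(b)$. ∎

### Arbitrary schedulers on the uniform metric

A *block* is a fixed DAG of the allowed form with $b$ nodes and longest path $O(\lg b)$. When a processor owns several blocks in series, the scheduler learns whether another block follows only on completing the current one.

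**Theorem 7.** *Every $c$-competitive scheduler on the uniform metric has $c\ge2-(2+\ln P)/(P-1)$.*

*Proof.* Processor 1 owns a single node, a uniformly random processor $j\ne1$ owns two blocks in series, and every other processor owns one block. Then $\Delta\le b$.

Fix the scheduler's random bits, and consider the reference run in which $j$ also owns just one block. This run does not depend on $j$. Suppose that in this run the block of $j$ is the $r_j$th to be completed, at step $t_j$, with ties broken arbitrarily. Let $x_j$ be the number of its nodes that processor 1 executes in the first $b$ steps. Then $\sum_jx_j\le b$.

The actual run agrees with the reference run through step $t_j$. Let $t=\min(t_j,b)$, and let $M'$ count the migrated nodes of owners other than $j$. Considering processor 1 gives
$$M'\ge t-1-x_j-Z.$$
Considering the $r_j-1$ blocks completed earlier gives
$$M'\ge(r_j-1)(b-t).$$
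Averaging these with weights $1-1/r_j$ and $1/r_j$, we get $M'\ge(1-1/r_j)b-x_j-Z-1$. In addition, at least $2b-T\ge b-Z-1$ nodes of $j$ migrate. Averaging over $j$ and the random bits yields
$$\mathbb EM\ge\Big(2-\frac{2+\ln P}{P-1}\Big)b-o(b).\qquad∎$$

### Arbitrary schedulers on general metrics

The constant factor for ultrametrics does not extend to all metrics. In our construction, the imbalance translates a box by a hidden vector in $\{0,1\}^k$. Under the $\ell_\infty$ distance, the optimum pays once for all coordinates, whereas the scheduler must pay for them one at a time. Representing vectors by translations of a cube is an idea familiar from Lipschitz-free spaces [8].

**Theorem 8.** *For infinitely many $P$, there is a metric on $P$ processors on which every $c$-competitive scheduler has $c=\Omega((\lg P/\lg\lg P)^{1/3})$.*

*Proof.* Fix $k\ge2$, and let $A=100k$ and $n_j=(200A)^j$. The *sites* are the points of $\prod_{j=1}^k\{0,\dots,n_j\}$ with the $\ell_\infty$ distance. Let $I=\prod_j\{0,\dots,n_j-1\}$ and $N=|I|$. There are at most $2N$ sites.

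The *type* of a site $x$ is the largest $j$ with $x_j\in\{0,n_j\}$, or 0 if there is none. A site $x$ of type $j$ holds $s_x=N^{3j}$ processors. Thus $\lg P=\Theta(k^3\lg k)$, and it suffices to prove $c=\Omega(k)$. Let $w=400N$, and put distinct processors of the same site at distance $1/(Pw)$. Rescaling the smallest distance to 1 would not affect $c$.

Choose $\sigma\in\{0,1\}^k$ uniformly at random, and let
$$\delta_x=\mathbf 1[x\in I+\sigma]-\mathbf 1[x\in I].$$
If the type of $x$ is less than $j$, then $\delta_x$ does not depend on $\sigma_j$. Give site $x$ a total of $s_xw+\delta_x$ blocks. Divide them among its processors by a uniformly random composition into positive parts, independently for each site. Each processor owns its blocks in series.

We have $\bar W=wb$. Moving $b$ units from $x+\sigma$ to $x$ for every $x\in I$, and then balancing within the sites, shows that $\mathrm{OPT}\le(N+1)b$. We claim that the expected migration cost is at least $kNb/100$ for large $b$, which gives $c\ge k/200$.

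Suppose not. By Markov's inequality, the event
$$\mathcal G=\{\text{migration cost}\le kNb\ \text{ and }\ Z\le b\}$$
has probability at least $0.98$. Take $b$ to be a multiple of $N^{3k}$, and let $t_j=b(w-N^{-3j-1})$ for $0\le j<k$.

Let $b\,e_x(t)$ be the number of nodes owned at $x$ that are executed in the first $t$ steps, minus the number executed at $x$ in those steps. For a 1-Lipschitz function $\phi$ on the sites, $|\langle\phi,\delta\rangle|\le N$. Also, the cost paid between times $t$ and $t'$ is at least $b\,|\langle\phi,e(t')-e(t)\rangle|$.

For $1\le j<k$, define the nonnegative 1-Lipschitz functions
$$\psi_j(x)=\min_{i>j}\min(x_i,n_i-x_i),\qquad\phi_j(x)=\min(x_j,\psi_j(x)/A).$$
We show that $\langle\phi_j,e\rangle$ must be close to $\sigma_jN$ at time $t_j$, but is nearly independent of $\sigma_j$ at time $t_{j-1}$.

*Time $t_j$.* The unexecuted work of site $x$, divided by $b$, is
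$$\rho_x=\delta_x-e_x(t_j)+r_x\ge0,\qquad\text{where }r_x=s_xN^{-3j-1}+z_x/b$$
and $z_x$ is the overhead incurred at $x$ so far. The function $\psi_j$ is at most $N$ and vanishes on sites of type greater than $j$. On $\mathcal G$, this gives $\langle\psi_j,r\rangle\le3N$, and hence $\langle\psi_j,\rho\rangle\le(k+4)N$. Since $0\le\phi_j\le\psi_j/A$,
$$|\langle\phi_j,\delta-e(t_j)\rangle|=|\langle\phi_j,\rho\rangle-\langle\phi_j,r\rangle|\le(k+4)N/A\le N/20.$$

Next, $\langle\phi_j,\delta\rangle=\sum_{x\in I}(\phi_j(x+\sigma)-\phi_j(x))$. A term equals $\sigma_j$ if $\psi_j(x)>An_j$, and otherwise differs from $\sigma_j$ by at most 2. The fraction of points of $I$ in the second case is at most $\sum_{i>j}(2An_j+1)/n_i\le1/50$. So on $\mathcal G$,
$$|\langle\phi_j,e(t_j)\rangle-\sigma_jN|\le N/10.\tag{6}$$

*Time $t_{j-1}$.* Stop the run after step $t_{j-1}$ or, if this comes first, just before the step in which some site $x$ of type at least $j$ would reach $s_xw-1$ completed blocks. On $\mathcal G$ the early stop does not occur, because that step would give $e_x\ge s_xN^{-3j+2}-1\ge N^2-1>kN$.

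Fix the scheduler's random bits and all coordinates of $\sigma$ except $\sigma_j$. The probability of a stopped history is the product, over the sites, of the fraction of compositions consistent with it. If a site has $s$ processors, $S$ blocks, $y$ completed blocks, and $u\ge1$ unfinished owners, this fraction is
$$\binom{S-y-1}{u-1}\Big/\binom{S-1}{s-1}.$$

Compare with the reference distribution in which every site of type at least $j$ has $s_xw-1$ blocks. This distribution does not depend on $\sigma_j$, and in its stopped histories every such site has $u\ge1$. Raising $S$ from $sw-1$ by at most 2 does not decrease the numerator, and it multiplies the denominator by at most $(1-1/w)^{-2}$. Hence, for either value of $\sigma_j$, every stopped history has at least $1-4N/w=0.99$ times its reference probability.

The stopped history determines the value of $\langle\phi_j,e\rangle$ at the stop, and any number is at distance at least $N/2$ from one of 0 and $N$. So with probability at least $0.495$, this value differs from $\sigma_jN$ by at least $N/2$. With probability at least $0.47$, the event $\mathcal G$ holds as well. By (6), the scheduler then pays at least $0.4Nb$ between times $t_{j-1}$ and $t_j$.

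Summing over $j$, the expected cost is at least $0.18(k-1)Nb>kNb/100$, a contradiction. ∎

## 6 Conclusion and Future Work

We have shown that, for independent DAGs on a synchronous machine, work stealing can keep its $T_1/P+O(T_\infty)$ running time while migrating at most $2+\epsilon$ times the necessary work, up to an additive $O(PT_\infty)$. The factor 2 cannot be lowered as $P$ grows. Three questions remain open.

- On general metrics, the best competitive ratio lies between $\Omega((\lg P/\lg\lg P)^{1/3})$ and $O(\lg P)$. What is its order, and what is it on a line or a mesh?
- The running time in Theorem 5 has overhead $O(h^4T_\infty)$. Can the dependence on $h$ be removed?
- Which of these guarantees survive when there are dependencies between owners, when serial tasks cannot be interrupted, or when processors are asynchronous?
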